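\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Pl}{Proposition}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{{\rm Sol}}
\newcommand{\dist}{{\rm dist}}
\begin{document}
\title{Characterization of Universal Feedback Nash Equilibria for Two-Person Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic two-person differential games with terminal payoffs. The strategies are pure and have no memory: they depend on the current position and on a precision parameter. We prove that a pair of functions is the payoff of one pair of strategies that is a Nash equilibrium at every position if and only if it is a continuous generalized solution, in Averboukh's sense, of the system of Hamilton--Jacobi equations. Such equilibria exist for all horizons and all continuous payoffs exactly when the Isaacs condition holds and the players are equally strong in every direction. If the Isaacs condition holds and one player is everywhere at least as strong as the other, one pair of strategies is an equilibrium on a dense $G_\delta$ set of positions.
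\end{abstract}

\section{Introduction}

We consider nonzero-sum differential games of two players in the positional formalization of Krasovskii and Kleimenov \cite{KS,Kl}. We ask when a single pair of feedback strategies is a Nash equilibrium at every initial position. Such a pair is called \emph{universal}. It is the Markov perfect equilibrium of this formalization.

For zero-sum games under the Isaacs condition the answer is classical. Universal strategies exist, and their payoff is the generalized solution of the Hamilton--Jacobi equation \cite{Kr,Su}. For nonzero-sum games, punishment strategies give an equilibrium at a prescribed position \cite{Ko,Kl}, but they refer to one agreed trajectory. Universal feedback can be derived from a smooth solution of the system of Hamilton--Jacobi equations \cite{BO}, and from nonsmooth solutions in some one-dimensional games \cite{CP,BS1}. In general this system is ill-posed \cite{BS2}. The preprint \cite{Av11} gives sufficient conditions in terms of proximal gradients; there too the controls form an equilibrium of a static game at each position.

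Averboukh \cite{Av10} proposed a weaker notion of solution of the system. It is a continuous pair $(c_1,c_2)$ such that each $c_i$ is an upper solution of a zero-sum equation, and both functions are constant along some motion from every position. He proved that its values are equilibrium payoffs, with strategies that depend on the initial position. In \cite{Av15} he obtained universal equilibria from the same conditions, and also from a multivalued version that is always solvable (see \cite{Av14} for more players). Those strategies use memory in the form of a guide. As noted in \cite{Av15}, the known punishment constructions in feedback strategies are not universal.

Our main result is that the guide can be removed for continuous solutions, and that the conditions of \cite{Av10} are also necessary. Thus these solutions are exactly the payoffs of universal feedback equilibria. We need no smoothness, no separation of the controls and no Isaacs condition, and the players need not correct their controls at the same instants. The theorem is proved on an arbitrary open set of positions, so the payoffs may jump outside that set. We then prove two existence theorems for arbitrary dimension, horizon and continuous payoffs, under the Isaacs condition and a comparison between the strengths of the players.

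The construction has two parts. First we find a cooperative feedback that almost preserves $(c_1,c_2)$, although it does not know the initial value of this pair. Then we confine punishment to very thin barriers near a grid of level sets of $c_1$ and $c_2$. A deviator cannot raise his payoff past a barrier. The barriers move upward by small jumps, so cooperative play spends little time on them. We use the extremal shift rule of \cite{KS}, and we order overlapping tubes by priority as in the patchy feedbacks of Ancona and Bressan \cite{AB}.

\section{Preliminaries}

Let $\Pi=[0,T]\times\R^n$. The dynamics is
\begin{equation}\label{sys}
\dot x=f(t,x,u,v),\qquad (t,x)\in\Pi,\quad u\in P,\quad v\in Q.
\end{equation}
Player I chooses $u$ and maximizes $\sigma_1(x(T))$. Player II chooses $v$ and maximizes $\sigma_2(x(T))$. Throughout, $P$ and $Q$ are compact metric spaces, $f$ and $\sigma=(\sigma_1,\sigma_2)$ are continuous, and $f$ is Lipschitz in $x$ with constant $L$. We write $z=(t,x)$ and, along a motion, $z_t=(t,x(t))$. Open sets and interiors are taken relative to $\Pi$. The plane of payoffs carries the maximum norm. Put
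$$\F(z)={\rm co}\{f(z,u,v):u\in P,\ v\in Q\}.$$
Let $\Sol(z)$ be the set of solutions of $\dot y\in\F(t,y)$ that start at $z$.

We use the formalization of \cite{Kl,Av10}. Strategies are functions $U=u(t,x,\varepsilon)$ and $V=v(t,x,\varepsilon)$, where $\varepsilon>0$. In a \emph{step-by-step motion} from $(t_*,x_*)$, each player picks a precision $\varepsilon_i$ and a partition $\Delta_i$ of $[t_*,T]$ of fineness less than $\varepsilon_i$. At each point of his partition he evaluates his strategy, and he holds that control until the next point. (In \cite{Kl} the fineness is bounded by a function $\beta_i(\varepsilon_i)$ that is part of the strategy. Our proofs apply to that convention as well.)

The set $X(z;U,V)$ of \emph{constructive motions} consists of the uniform limits of step-by-step motions as their initial positions tend to $z$ and $\varepsilon_1,\varepsilon_2\to0$. The limits obtained with $\varepsilon_1=\varepsilon_2$ are called \emph{consistent} and form the set $X^c(z;U,V)$. The two partitions may differ in this case too.

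\begin{De}
A pair $(U,V)$ is a \emph{Nash equilibrium at $z$} if, for every $x^c\in X^c(z;U,V)$ and all strategies $U',V'$,
\begin{align*}
\sigma_1(x(T))&\le\sigma_1(x^c(T))\quad\mbox{for all }x\in X(z;U',V),\\
\sigma_2(x(T))&\le\sigma_2(x^c(T))\quad\mbox{for all }x\in X(z;U,V').
\end{align*}
All consistent motions then give the same vector $\sigma(x^c(T))$, called the \emph{payoff at $z$}. The pair is an \emph{equilibrium on} an open set $G\subset\Pi$ if it is a Nash equilibrium at each $z\in G$ and the consistent motions that start in $G$ stay in $G$. An equilibrium on $\Pi$ is called \emph{universal}.
\end{De}

Define
$$H_1(z,s)=\min_{v\in Q}\max_{u\in P}\langle s,f(z,u,v)\rangle,\qquad H_2(z,s)=\min_{u\in P}\max_{v\in Q}\langle s,f(z,u,v)\rangle .$$
We always have $H_1(z,s)+H_2(z,-s)\ge0$. Equality for all $z,s$ is the Isaacs condition, which we assume only where it is stated. An \emph{upper solution for $H_i$} is a lower semicontinuous function $\varphi:\Pi\to\R$ such that
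\begin{equation}\label{upper}
\partial_t\psi(z)+H_i(z,\nabla\psi(z))\le0
\end{equation}
whenever $\psi\in C^1$ and $\varphi-\psi$ has a local minimum at $z=(t,x)$ with $0<t<T$. We also require that $\varphi(0,x)=\liminf_{t\downarrow0,\,x'\to x}\varphi(t,x')$.

A closed set $A\subset\Pi$ is \emph{$H_i$-stable} if for all $z\in A$ and $s\in\R^n$ there is $y\in\Sol(z)$ whose graph lies in $A$ and for which $\langle s,\dot y(t)\rangle\ge H_i(t,y(t),s)$ a.e. By compactness of $\Sol(z)$, a decreasing intersection of stable sets is stable. The next statement is known \cite{Su}.

\begin{Pl}\label{stab}
A lower semicontinuous function $\varphi$, normalized at $t=0$ as above, is an upper solution for $H_i$ if and only if all the sets $\{\varphi\le a\}$ are $H_i$-stable. If $\varphi$ is continuous and satisfies \eqref{upper} only in an open set $\Omega$, then the required motions from points of $\Omega$ exist at least until they leave $\Omega$.
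\end{Pl}

One way to obtain the motions is to apply the weak decrease criterion of \cite[Chapter 4]{CLSW} to the velocity sets $\{w\in\F(z):\langle s,w\rangle\ge H_i(z,s)\}$. The minimum of $\langle p,w\rangle$ over such a set is at most $H_i(z,p)$ for every $p$.

Under the Isaacs condition, a zero-sum game with dynamics \eqref{sys} and continuous terminal and running payoffs has a continuous value, which is a viscosity solution of its Isaacs equation \cite{KS,Su}. We denote by $\omega_i$ the value of the game in which player $i$ maximizes $\sigma_i(x(T))$ and the opponent minimizes it.

\section{Main result}\label{main}

\begin{Th}\label{char}
Let $G\subset\Pi$ be open. A function $c=(c_1,c_2):G\to\R^2$ is the payoff of an equilibrium on $G$ if and only if the following conditions hold.
\begin{itemize}
\item[\rm(C1)] The function $c$ is continuous, and $c(T,x)=\sigma(x)$ whenever $(T,x)\in G$.
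\item[\rm(C2)] Each $c_i$ extends to an upper solution $\hat c_i$ for $H_i$ on $\Pi$ with $\hat c_i(T,\cdot)\ge\sigma_i$.
\item[\rm(C3)] Each compact subset of $G$ lies in a compact set $K\subset G$ with this property: for every $z\in K$ there is $y\in\Sol(z)$ whose graph lies in $K$ and along which $c$ is constant.
\end{itemize}
\end{Th}

For $G=\Pi$, condition (C3) just says that $c$ is constant along some motion from each position, since $K$ can be taken to be a reachable set. By \cite[Theorem 2]{Av10} this is equivalent to
\begin{equation}\label{dabs}
\inf_{w\in\F(t,x)}\ \liminf_{d\downarrow0,\ w'\to w}\ \frac1d\sum_{i=1}^2|c_i(t+d,x+dw')-c_i(t,x)|=0\quad\mbox{for }t<T.
\end{equation}
We thus obtain the following strengthening and converse of \cite[Corollary 1]{Av10}.

\begin{coll}\label{univ}
A function $c:\Pi\to\R^2$ is the payoff of a universal equilibrium if and only if it is continuous, $c(T,\cdot)=\sigma$, each $c_i$ is an upper solution for $H_i$, and \eqref{dabs} holds.
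\end{coll}

We turn to existence. Say that player I is \emph{at least as strong as} player II if $H_1(z,s)\ge H_2(z,s)$ for all $z,s$. For the system $\dot x=f_0(t,x)+u+v$ with $P,Q\subset\R^n$, this means that $P$ is at least as wide as $Q$ in every direction.

\begin{Th}\label{equal}
The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] For every $\vartheta\in(0,T]$ and every continuous $\sigma$, the game on $[0,\vartheta]$ with payoffs $\sigma(x(\vartheta))$ has a universal equilibrium.
\item[\rm(ii)] The Isaacs condition holds and $H_1=H_2$.
\end{itemize}
Under {\rm(ii)}, the pair $(\omega_1,\omega_2)$ is the payoff of a universal equilibrium.
\end{Th}

For instance, (ii) holds for $\dot x=g(t,x,u)+g(t,x,v)$ with $P=Q$. When the strengths differ, some positions may have to be excluded.

\begin{Th}\label{dom}
Suppose that the Isaacs condition holds and $H_1\ge H_2$. Then for every continuous $\sigma$ there is one pair of strategies that is a Nash equilibrium at each position of a dense $G_\delta$ subset of $\Pi$.
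\end{Th}

When neither player is at least as strong as the other, we make no general claim of global existence. The following local result needs neither a comparison of strengths nor well-posedness of the Hamilton--Jacobi system.

\begin{Pl}\label{local}
Let $\sigma$ be of class $C^1$ near $x_0$. Suppose that $w_0\in\F(T,x_0)$ satisfies $\langle\nabla\sigma_i(x_0),w_0\rangle>H_i(T,x_0,\nabla\sigma_i(x_0))$ for $i=1,2$. Then there is an equilibrium on a neighborhood of $(T,x_0)$ whose payoff satisfies $c(T-d,x_0)=\sigma(x_0+dw_0)+o(d)$.
\end{Pl}

Theorems \ref{char}--\ref{dom} and Proposition \ref{local} are proved in Section \ref{proofs}.

\section{Examples}

\paragraph{Cooperation without memory.} Let
$$\dot x_1=2v-u,\qquad \dot x_2=2u-v,\qquad u,v\in[0,1],\qquad\sigma_i=x_i.$$
The Hamilton--Jacobi system has the classical solution $c=x$, with $u=v=0$. By Corollary \ref{univ}, the function $c=x+(T-t)w$ is the payoff of a universal equilibrium for every $w\in\F$ with $w_1,w_2\ge0$. This includes full cooperation, $w=(1,1)$. In that case one can take $u=v=1$ outside the barriers. Player II switches to $v=0$ when $x_1+T-t$ is just above a level of a fine grid that rises by small jumps. Player I responds to $x_2+T-t$ in the same way.

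\paragraph{The example of \cite{Av10}.} Here $\dot x=u$, $\dot y=v$, $|u|,|v|\le1$, $T=1$ and $\sigma=(-|x-y|,y)$. The pairs
$$c^\gamma=\big(\min\{x-y,\ 0,\ y-x+\gamma(1-t)\},\ y+1-t\big),\qquad\gamma\in[0,2],$$
found in \cite{Av10} satisfy the conditions of Corollary \ref{univ}. Their values fill the set of Nash payoffs computed there. So in this game every Nash payoff is attained by a universal equilibrium.

\paragraph{A discontinuous payoff.} Let $\dot x=u$, $|u|\le1$ and $\sigma=(|x|,x)$. There is no continuous solution on $\Pi$ \cite[Example 3.2]{Av15}, and hence no universal equilibrium. Theorem \ref{char} gives an equilibrium on $G=\{x\ne0\}$ with payoff $(|x|+T-t,\ x+(T-t)\,{\rm sgn}\,x)$. The extensions in (C2) are the lower semicontinuous envelopes.

\paragraph{Three players.} The direct analogue of Corollary \ref{univ} is false for three players. The reason is an unidentifiable deviator, as in repeated games \cite{To}. Let
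$$\dot x_1=u_1+u_2+u_3,\qquad\dot x_2=u_1+u_2-u_3,\qquad u_1,u_2\in[0,1],\quad|u_3|\le1,$$
and let $c=\sigma=(x_1,x_2,0)$. Zero controls preserve $c$, and the opponents of player $i$ can keep $c_i$ from growing. However, whatever the strategies are, player 1 alone can enforce $u_1+u_2=1$, and so can player 2. On a common partition these two deviations give the same motion. Along it $x_1+x_2$ grows at rate $2$, so one of the two deviators gets more than $c_i$.

\section{Construction of the equilibrium strategies}\label{proofs}

A \emph{feedback} is a function $u:\Pi\to P$ or $v:\Pi\to Q$. A solution of \eqref{sys} on $[t',t'']$ is a \emph{$\delta$-motion} of a feedback pair $(u,v)$ if it arises as follows. Each player has a finite set of sampling instants that meets every closed subinterval of length $\delta$. At these instants he evaluates his feedback, and he holds the value until his next instant or until $t''$. Before his first instant his control is arbitrary.

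Step-by-step motions of fineness at most $\delta$ are $\delta$-motions. The restriction of a $\delta$-motion to a subinterval is again a $\delta$-motion.

\subsection{Aiming at an ordered family of stable sets}

Let $A_1,\dots,A_N$ be $H_1$-stable sets with sections $A_l[t]$. Fix $\rho>0$ and put $\rho(t)=\rho e^{(L+1)(t-T)}$. Define the index
$$\alpha(t,x)=\min\{l:\dist(x,A_l[t])\le\rho(t)\},\qquad\min\varnothing=\infty.$$
Call $(t,x)$ \emph{active} if $l=\alpha(t,x)<\infty$ and $x\notin A_l[t]$. A feedback $v$ \emph{obeys the aiming rule} if at each active position it attains the minimum in $H_1(t,x,x-y)$, where $y$ is a point of $A_l[t]$ nearest to $x$. Its other values are arbitrary.

\begin{Lm}\label{aim}
Let $v$ obey the aiming rule and let $E\subset\Pi$ be compact. There is $\delta>0$ with the following property. If $z_t\in E$ and player II uses $v(z_t)$ on $[t,t+d]$, where $d\le\delta$, then $\alpha(z_{t+d})\le\alpha(z_t)$ for every control of player I.
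\end{Lm}

\begin{proof}
Suppose that $l=\alpha(z_t)<\infty$. Let $y$ be the nearest point of $A_l[t]$ and put $s=x(t)-y$. Take the motion $y(\cdot)$ in $A_l$ from $(t,y)$ that corresponds to $s$. Then, also when $s=0$,
\begin{align*}
|x(t+d)-y(t+d)|^2&\le|s|^2+2d\,[H_1(t,x(t),s)-H_1(t,y,s)]+o(d)\\
&\le(1+2Ld)\rho(t)^2+o(d).
\end{align*}
The remainder is uniform on $E$. For small $d$ the right side is at most $\rho(t+d)^2$.
\end{proof}

The same statement holds for player I and $H_2$-stable sets.

\subsection{A cooperative feedback}

A discontinuous feedback pair can fail when the players sample at different instants, because they may keep applying halves of different prescriptions. The next two lemmas deal with this difficulty. For $\psi\in C^1(\Pi)$ put
$$D\psi(z;w)=\partial_t\psi(z)+\langle\nabla\psi(z),w\rangle,\qquad R\psi(z)=\min_{w\in\F(z)}D\psi(z;w).$$
The function $R\psi$ is continuous. The minimum is attained at $w=f(z,e)$ for some $e\in P\times Q$.

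\begin{Lm}\label{smooth}
Let $\psi\in C^1(\Pi)$, let $E$ be compact and let $\kappa>0$. There is a feedback pair such that, for small $\delta$, every $\delta$-motion in $E$ satisfies
$$\psi(z_{t''})-\psi(z_{t'})\le\int_{t'}^{t''}R\psi(z_t)\,dt+\kappa.$$
\end{Lm}

\begin{proof}
Choose $e_1,\dots,e_q\in P\times Q$ and a continuous partition of unity $\lambda_1,\dots,\lambda_q$ on $E$ such that $D\psi(z;f(z,e_j))\le R\psi(z)+\kappa/(2T)$ wherever $\lambda_j(z)>0$. Put $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\Lambda_0=0$. Divide $[0,T]$ into $N$ equal periods. At $z\in E$ prescribe $e_j$ if the elapsed fraction of the current period lies in $[\Lambda_{j-1}(z),\Lambda_j(z))$.

Along any motion in $E$, each $\Lambda_j$ varies by at most $\epsilon_N$ during a period, where $\epsilon_N\to0$. So within a period the prescribed index can change only in $q+1$ intervals, each of length at most $2\epsilon_NT/N$. Hence both players use the pair prescribed at $z_t$, except on a set of times of measure at most $(q+1)(2\epsilon_NT+N\delta)+\delta$. The derivatives involved are bounded. It remains to take $N$ large and then $\delta$ small.
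\end{proof}

\begin{Lm}\label{descent}
Let $\phi_1,\dots,\phi_M\in C^1(\Pi)$ and $\Psi=\min_k\phi_k$. Let $E$ be compact and let $\ell$ be continuous. Suppose that
\begin{equation}\label{act}
R\phi_k(z)\le-\ell(z)\quad\mbox{whenever }z\in E\mbox{ and }\phi_k(z)=\Psi(z).
\end{equation}
Then for every $\kappa>0$ there is a feedback pair such that, for small $\delta$, every $\delta$-motion in $E$ satisfies
\begin{equation}\label{desc}
\Psi(z_{t''})-\Psi(z_{t'})+\int_{t'}^{t''}\ell(z_t)\,dt\le\kappa.
\end{equation}
\end{Lm}

\begin{proof}
Let $C\ge1$ bound $|\ell(z)|$ and all $|D\phi_k(z;w)|$ for $z\in E$ and $w\in\F(z)$. Fix $\mu\in(0,1/2)$. Divide $[0,T]$ into cycles of equal length $\tau$. Each cycle will consist of several short separating phases followed by a main phase. Below, $o(1)$ tends to zero as $\tau\to0$ with $\mu$ fixed, uniformly over cycles and motions. The number $\delta$ is chosen after $\tau$.

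\emph{Step 1: the separating phases.} For each difference $g=\phi_j-\phi_k$ put $\dot g(z,e)=Dg(z;f(z,e))$. Let $S_g$ be the compact set of $z\in E$ at which the oscillation of $\dot g(z,\cdot)$ on $P\times Q$ is at least $8\mu$. At such a point, change the two controls one at a time. This gives pairs $e^+,e^-$ that differ in the control of \emph{one} player only, and whose values differ by at least $4\mu$. So there are a neighborhood $O$ of the point and a number $\beta$ such that
$$\dot g(\cdot,e^+)\ge\beta+\mu,\qquad\dot g(\cdot,e^-)\le\beta-\mu\qquad\mbox{on }O.$$
Cover each $S_g$ by finitely many such neighborhoods. List all the resulting data as $(g_p,O_p,\beta_p,e_p^\pm)$, $p=1,\dots,r$.

Put $\nu=\mu/(8C)$. The $p$-th separating phase has length $d_p=\mu\nu^p\tau$, so together these phases last at most $\mu\tau$. Let $t_p$ be the end of the $p$-th phase. During this phase prescribe $e_p^+$ where $g_p(t,x)-\beta_p(t-t_p)\ge0$, and $e^-_p$ elsewhere.

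Suppose that the motion lies in $O_p$ during the phase. After time $\delta$, the player whose control is common to $e_p^\pm$ uses that control. The other player samples within a further time $\delta$. From then on $g_p-\beta_p(t-t_p)$ keeps its sign, and its modulus grows at rate at least $\mu$. Thus $|g_p(z_{t_p})|\ge\mu(d_p-2\delta)$. The later separating phases last at most $2\nu d_p$, so they change $g_p$ by at most $4C\nu d_p=\mu d_p/2$.

Consider a complete cycle. Measure time from the start of its main phase, and let $z_0$ be the position at that moment. If $z_0\in S_g$ and $\tau$ is small, then the motion spends the whole cycle in one set $O_p$ with $g_p=g$. For $\delta\le d_r/8$ we conclude that
\begin{equation}\label{sep}
z_0\in S_g\quad\Longrightarrow\quad|g(z_0)|\ge\gamma\tau,\qquad\mbox{where }\gamma=\mu^2\nu^r/4.
\end{equation}
The number $\gamma$ does not depend on $\tau$.

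Choose $k$ with $\phi_k(z_0)=\Psi(z_0)$, and choose $e$ attaining $R\phi_k(z_0)$. Let $J$ be the set of $j$ with $\phi_j(z_0)<\Psi(z_0)+\gamma\tau$. For $j\in J$, \eqref{sep} gives $z_0\notin S_{\phi_j-\phi_k}$. Therefore
\begin{equation}\label{common}
D\phi_j(z_0;f(z_0,e))\le R\phi_j(z_0)+8\mu\le-\ell(z_0)+8\mu+o(1),\qquad j\in J.
\end{equation}
The last inequality follows from \eqref{act} by compactness.

\emph{Step 2: the start of the main phase.} Put
$$\psi=-\tau^2\log\sum_j e^{-\phi_j/\tau^2},\qquad\pi_j=e^{(\psi-\phi_j)/\tau^2}.$$
Then $0\le\Psi-\psi\le\tau^2\log M$, $\sum_j\pi_j=1$ and $D\psi=\sum_j\pi_jD\phi_j$. In the main phase use the pair of Lemma \ref{smooth} for $\psi$, with tolerance $\tau^2$. This gives
$$\psi(z_t)-\psi(z_0)\le I(t):=\tau^2+\int_0^tR\psi(z_\xi)\,d\xi.$$
Let $\bar t=\gamma\tau/(4C)$. For $t\le\bar t$ and $j\notin J$ we have $\phi_j(z_t)-\Psi(z_t)\ge\gamma\tau/2$, and so $\pi_j(z_t)\le e^{-\gamma/(2\tau)}$. Testing $R\psi(z_t)$ with the velocity $f(z_t,e)$ and using \eqref{common}, we get
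\begin{equation}\label{start}
I(\bar t)/\bar t\le-\ell(z_0)+8\mu+o(1).
\end{equation}

\emph{Step 3: the rest of the main phase.} Let $t\ge\bar t$. The mean velocity on $[0,t]$ is within $o(1)$ of some $w\in\F(z_t)$. With this same $w$,
$$\phi_j(z_t)-\phi_j(z_0)=t\,[D\phi_j(z_t;w)+o(1)]\quad\mbox{for all }j.$$
The function $\psi$ is a concave function of $(\phi_1,\dots,\phi_M)$ with gradient $(\pi_j)$. Hence
$$\sum_j\pi_j(z_t)[\phi_j(z_t)-\phi_j(z_0)]\le\psi(z_t)-\psi(z_0)\le I(t).$$
It follows that $I'(t)\le D\psi(z_t;w)\le I(t)/t+o(1)$, that is, $(I(t)/t)'\le o(1)/t$. Since $\log(\tau/\bar t)$ does not depend on $\tau$, the bound \eqref{start} holds for $I(t)/t$ up to the end of the cycle.

Thus a complete cycle contributes at most $\tau[(2C+8)\mu+o(1)]$ to the left side of \eqref{desc}. The incomplete cycles at the ends of $[t',t'']$ contribute at most $4C\tau$. Choose $\mu$, then $\tau$, then $\delta$ small.
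\end{proof}

Now assume (C1) and (C3). Choose compact sets $K_1,K_2,\dots$ with the property in (C3), such that $K_j\subset{\rm int}\,K_{j+1}$ and $\bigcup_jK_j=G$. Call a feedback pair \emph{$(m,p,\eta)$-conservative} if the following holds for small $\delta$: every $\delta$-motion that starts in $K_j$, $j\le m$, stays in $K_{j+p}$, and along it $c$ stays within $\eta$ of its initial value.

\begin{Lm}\label{cons}
For all $m$ and $\eta>0$ there is an $(m,1,\eta)$-conservative pair.
\end{Lm}

\begin{proof}
Tile $\R^2$ by half-open squares of side $\xi=\eta/(4m+2)$. Color them $0,1,2,3$ according to the parities of their coordinates. Distinct squares of one color are then at distance at least $\xi$. Choose $\rho>0$ with the following property: a position within $\rho$ of a point $z\in K_j$, $j\le m$, belongs to $K_{j+1}$, and the value of $c$ there is within $\xi/4$ of $c(z)$.

\emph{Tubes.} Let $z_*=(t_*,x_*)\in K_j$, $j\le m$. Take the motion $y$ in $K_j$ given by (C3), and continue it backward to time $0$ as a solution of the inclusion. The map $\F$ is continuous and has convex values. So mollification gives a $C^1$ curve $\tilde y$ for which $|\tilde y-y|$ and $\dist(\dot{\tilde y},\F(t,\tilde y))$ are uniformly as small as we wish. Put
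$$\chi(t,x)=e^{-2Lt}|x-\tilde y(t)|^2-b(t-t_*+b).$$
The Lipschitz condition gives $R\chi\le-b+2|x-\tilde y|\,\dist(\dot{\tilde y},\F(t,\tilde y))$. On the set $\{\chi\le b^2\}$ we have $t\ge t_*-2b$ and $|x-\tilde y|^2\le e^{2LT}b(T+2b)$. Take $b>0$ small, independently of $z_*$, and then take the mollification fine enough. We obtain $\chi(z_*)<0$. Moreover, the set $\{\chi\le b^2\}$ lies within $\rho$ of the graph of $y|_{[t_*,T]}$, and $R\chi\le-b/2$ on it.

Assign to $\chi$ the square that contains $c(z_*)$. Define the \emph{rank} of $\chi$ to be $4j$ plus the color of that square. For each $j\le m$, cover $K_j$ by finitely many of the sets $\{\chi<0\}$ constructed for this $j$. Denote all the chosen functions by $\chi_k$ and their ranks by $q_k$.

\emph{The feedback.} For a large number $N$ put
$$\phi_k=q_k+N\max\{\chi_k,0\}^2,\qquad\Psi=\min_k\phi_k,\qquad E=\{\Psi\le4m+4\},$$
$$\zeta=\min_k\big[(\phi_k-\Psi)+(\phi_k-q_k)\big],\qquad\ell=b\sqrt{N\zeta}.$$
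The set $E$ is compact. We may assume that $\phi_k-q_k\le4m+4$ implies $\chi_k\le b^2$. If $z\in E$ and $\phi_k(z)=\Psi(z)$, then at $z$
$$R\phi_k\le-b\sqrt{N(\phi_k-q_k)}\le-\ell.$$
Take the pair of Lemma \ref{descent} with $\kappa=1/4$.

\emph{Verification.} Let a $\delta$-motion start in $K_j$. Initially $\Psi\le4j+3$. By \eqref{desc}, $\Psi\le4j+13/4$ as long as the motion is in $E$, so the motion never leaves $E$. A function $\phi_k$ that attains the minimum at $z_t$ has rank at most $4j+3$. Hence $z_t\in K_{j+1}$.

Also by \eqref{desc}, $\int\ell\,dt\le4m+4$. Call $t$ \emph{good} if $\zeta(z_t)\le1/4$. The other times have measure less than $h=9(m+1)/(b\sqrt N)$. Fix $N$ so large that $c$ changes by less than $\xi/4$ in time $2h$ along any motion in $K_{m+1}$. We may assume that the motion lasts at least $h$. Choose a finite increasing sequence of good times with gaps at most $2h$, including the gaps at both ends.

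At each of these times some $k$ satisfies $|q_k-\Psi|\le1/4$ and $\chi_k\le b^2$. In particular, $c(z_t)$ is within $\xi/4$ of the square assigned to $\chi_k$. The ranks are integers and $\Psi$ rises by at most $1/4$, so the successive ranks do not increase. They therefore change at most $4m$ times. Successive squares are at distance less than $\xi$. So they are equal or adjacent, and they are equal when the rank is unchanged. Consequently $c$ varies by at most $(4m+2)\xi=\eta$.
\end{proof}

\subsection{Moving barriers}\label{barr}

Let $\varphi$ be an upper solution for $H_1$ with $\varphi(T,\cdot)\ge\sigma_1$. Suppose that it is continuous near a compact set $K$. Given $\theta>0$ and $h=T/r$ with $r\in\mathbb N$, put
\begin{equation}\label{levels}
\eta=\frac{\theta}{50r},\qquad a_l(t)=l\theta+5\eta\lfloor t/h\rfloor,\qquad A_l=\{(t,x):\varphi(t,x)\le a_l(t)\}.
\end{equation}
Here $l$ runs over the integers with $|l|\le l_0$, where $(l_0-1)\theta>\max_K|\varphi|$. Note that $l\theta\le a_l(t)\le l\theta+\theta/10$. Each $a_l$ is nondecreasing and right-continuous, so each $A_l$ is closed and $H_1$-stable. Consider the aiming rule for these sets. For small $\rho$ it has two properties.
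\begin{itemize}
\item[(B1)] If $z=(t,x)\in K$ and $\alpha(z)\le l$, then $\varphi(z)\le a_l(t)+\eta$. If $z\in K$ is active and $\alpha(z)=l$, then $a_l(t)<\varphi(z)\le a_l(t)+\eta$.
\item[(B2)] Let the feedback of player II obey the aiming rule, and let his partition be fine enough. Then, from any $z_*\in K$ and against any control of player I, $\sigma_1(x(T))\le\varphi(z_*)+2\theta$.
\end{itemize}
Property (B1) follows from uniform continuity. For (B2), take the least $l$ with $l\theta\ge\varphi(z_*)$. By Lemma \ref{aim}, $x(T)$ is within $\rho$ of a point $y$ with $\sigma_1(y)\le a_l(T)\le\varphi(z_*)+11\theta/10$.

The next lemma shows that the barriers hardly disturb cooperation.

\begin{Lm}\label{insert}
Assume {\rm(C1)--(C3)}. For all $m,p$ and $\theta>0$ there is $\eta>0$ with the following property. For every $(m+p+1,p,\eta)$-conservative pair $(u,v)$ there is a feedback $\tilde v$ such that
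\begin{itemize}
\item[\rm(a)] the pair $(u,\tilde v)$ is $(m,2p+1,\theta)$-conservative;
\item[\rm(b)] on fine partitions, $\tilde v$ guarantees $\sigma_1(x(T))\le c_1(z_*)+2\theta$ for all $z_*\in K_m$ and all controls of player I.
\end{itemize}
The same holds with the players interchanged.
\end{Lm}

\begin{proof}
Choose $h=T/r$ so small that, during time $h$, any motion from $K_j$, $j\le m+p$, stays in $K_{j+1}$ and changes $c$ by at most $\theta/10$. Use \eqref{levels} with $\varphi=\hat c_1$ and $K=K_{m+2p+1}$; this defines $\eta$. Let $\tilde v$ follow the aiming rule at active positions and equal $v$ elsewhere. Then (b) follows from (B2).

Consider a $\delta$-motion of $(u,\tilde v)$ from $K_j$, $j\le m$. Let $t_1$ be the first instant at which player II samples an active position. If there is none, the motion is a $\delta$-motion of $(u,v)$ and we are done. Up to $t_1$ it is a $\delta$-motion of $(u,v)$, so $z_{t_1}\in K_{j+p}$. Put $l=\alpha(z_{t_1})$ and $a=a_l(t_1)$. By (B1), $c_1(z_{t_1})>a$.

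Let $t_2$ be the first multiple of $h$ greater than $t_1$. Between $t_1$ and $t_2$ the motion stays in $K_{j+p+1}$, and $c$ changes by at most $\theta/10$. We may assume that the motion continues past $t_2$. By Lemma \ref{aim}, $\alpha(z_t)\le l$ on $[t_1,t_2)$. So (B1) and continuity give
$$a-\theta/10<c_1(z_{t_2})\le a+\eta.$$

Suppose that player II samples an active position at or after $t_2$, and let $t_3$ be the first such instant. On $[t_2,t_3]$ the motion is a $\delta$-motion of $(u,v)$. Hence $z_{t_3}\in K$ and
$$a_{l-1}(t_3)+\eta<a-\theta/10-\eta<c_1(z_{t_3})\le a+2\eta<a_l(t_3).$$
The last inequality holds because the barrier jumped by $5\eta$ at $t_2$. By (B1), $z_{t_3}$ is not active, which is a contradiction.

So after $t_2$ the motion is again a $\delta$-motion of $(u,v)$. Altogether it stays in $K_{j+2p+1}$, and $c$ changes by at most $2\eta+\theta/10\le\theta$.
\end{proof}

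\subsection{Proof of Theorem \ref{char}}

\emph{Sufficiency.} Fix $m$. Apply Lemma \ref{insert} with the players interchanged and with the parameters $m$, $p=3$, $\theta=1/m$. It asks for an $(m+4,3,\eta')$-conservative pair, and we may take $\eta'\le1/m$. Such a pair is supplied by Lemma \ref{cons} followed by Lemma \ref{insert} with the parameters $m+4$, $p=1$, $\theta=\eta'$.

In this way we first modify $v$ and then modify $u$. The second modification does not affect the guarantee of player II, which holds against all controls. We obtain an $(m,7,1/m)$-conservative pair $(u^m,v^m)$. From any $z_*\in K_m$, the feedback $v^m$ guarantees $\sigma_1\le c_1(z_*)+2/m$, and $u^m$ guarantees $\sigma_2\le c_2(z_*)+2/m$.

Let these properties hold for fineness at most $\delta_m$, where $\delta_m$ decreases strictly to zero. Define
\begin{equation}\label{strat}
u(z,\varepsilon)=u^m(z),\quad v(z,\varepsilon)=v^m(z)\qquad\mbox{for }\delta_{m+1}<\varepsilon\le\delta_m.
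\end{equation}
The values for $\varepsilon>\delta_1$ are irrelevant. Let $z\in K_j$. Positions near $z$ lie in $K_{j+1}$. Passing to the limit, we see that every consistent motion from $z$ stays in $K_{j+8}\subset G$ and preserves $c$. Its payoff is therefore $c(z)$. By the guarantees, no deviation gives player $i$ more than $c_i(z)$.

\emph{Necessity of {\rm(C1)} and {\rm(C3)}.} Let $(U,V)$ be an equilibrium on $G$ with payoff $c$. Let $Y(z)$ be the set of those consistent motions from $z$ that are obtained with $\Delta_1=\Delta_2$. It is a nonempty subset of $\Sol(z)$. A diagonal argument shows that $Y$ has closed graph. Restarting step-by-step motions at partition points shows that the part of $y\in Y(z)$ after time $t$ belongs to $Y(t,y(t))$.

For $z\in G$ and $y\in Y(z)$, the graph of $y$ lies in $G$, and
$$c(t,y(t))=\sigma(y(T))=c(z).$$
Together with the closed graph property and compactness of the motions, this gives (C1). For a compact set $K_0\subset G$, the union of the graphs of all $y\in Y(z)$, $z\in K_0$, is a compact set as required in (C3).

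\emph{Necessity of {\rm(C2)}.} We treat $i=1$, using relaxed limits as in \cite{BaSo}. Let $\Delta^k$ be a uniform partition of $[0,T]$ with step $d_k<1/k$. Suppose that player II uses $v(\cdot,1/k)$ on $\Delta^k$. For $z\in\Delta^k\times\R^n$, let $W^k(z)$ be the supremum of $\sigma_1(x(T))$ over the controls of player I that are constant on each step. These functions are locally bounded, uniformly in $k$.

Backward induction gives a feedback $u'(\cdot,1/k)$ that attains $W^k$ within $1/k$ from every such $z$. These feedbacks define one strategy $U'$. On the other hand, $W^k$ is at least the payoff obtained with $u(\cdot,1/k)$. The definition of equilibrium now yields
\begin{equation}\label{conv}
W^k(z^k)\to c_1(z)\quad\mbox{whenever }z^k\to z\in G.
\end{equation}
Put $\hat c_1(z)=\inf\{\liminf_kW^k(z^k):z^k\to z\}$. This function is lower semicontinuous. It equals $\sigma_1$ at time $T$, and by \eqref{conv} it equals $c_1$ on $G$. At $t=0$ replace it by its lower limit from $t>0$; this changes nothing on $G$.

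Let $\hat c_1-\psi$ have a local minimum at $z=(t,x)$, $0<t<T$. We may assume that the minimum is strict. Choose $z^k\in\Delta^k\times\R^n$ that minimizes $W^k-\psi$, up to $d_k^2$, in a small closed ball around $z$. Along a subsequence $z^k\to z$. Let $z_u^k$ be the position reached from $z^k$ in one step under the controls $u$ and $v^k=v(z^k,1/k)$. Since $W^k(z^k_u)\le W^k(z^k)$, we have $\psi(z_u^k)-\psi(z^k)\le d_k^2$ for all $u$. Dividing by $d_k$ gives
$$\partial_t\psi(z)+\max_{u\in P}\langle\nabla\psi(z),f(z,u,v^k)\rangle\le o(1).$$
This implies \eqref{upper}.\qed

\subsection{Existence}

\begin{Lm}\label{level}
If the Isaacs condition holds and $H_1\ge H_2$, then every set $\{\omega_1=a\}$ is $H_2$-stable.
\end{Lm}

\begin{proof}
The function $\omega_1$ is an upper solution for $H_1$, and hence for $H_2$. By the Isaacs condition, $-\omega_1$ is also an upper solution for $H_2$. By Proposition \ref{stab}, so are $\max\{\omega_1-a,\epsilon\}$ and $\max\{a-\omega_1,\epsilon\}$ for $\epsilon>0$. Near each point, $\max\{|\omega_1-a|,\epsilon\}$ coincides with one of these two functions, so it is an upper solution too. Thus $\{|\omega_1-a|\le\epsilon\}$ is $H_2$-stable. Let $\epsilon\to0$.
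\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
Assume (ii). It suffices to treat $\vartheta=T$. The pair $(\omega_1,\omega_2)$ satisfies (C1) and (C2) on $\Pi$. Fix $z$. By Lemma \ref{level} and its symmetric version, the set $\{\omega_1=\omega_1(z)\}$ is $H_2$-stable and the set $\{\omega_2=\omega_2(z)\}$ is $H_1$-stable. Let player I aim at the first set and player II at the second. Apply Lemma \ref{aim} and let $\rho\to0$. This gives a motion from $z$ that lies in both sets. So (C3) holds, and Theorem \ref{char} applies.

Assume (i). Fix $\vartheta>0$, $x_*$ and $s\ne0$, and put $g(x)=\langle s,x-x_*\rangle$. We evaluate the Hamiltonians at $(\vartheta,x_*)$. Let $c$ be the payoff of a universal equilibrium, and let $x=x_*+O(d)$. By (C2), for each $i$ and $s'$ there is a motion $y$ from $(\vartheta-d,x)$ such that
\begin{equation}\label{test}
\sigma_i(y(\vartheta))\le c_i(\vartheta-d,x),\qquad\langle s',y(\vartheta)-x\rangle\ge dH_i(s')+o(d).
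\end{equation}

First take $\sigma=(g,-g)$. Then $c_1+c_2=0$ by (C3). Use \eqref{test} at $x=x_*$ with $(i,s')=(1,s)$ and $(2,-s)$, and add. We get $H_1(s)+H_2(-s)\le0$, which is the Isaacs condition.

Next take $\sigma=(|g|,g)$. By (C3), $c_1=|c_2|$, and $c_2(\vartheta-d,x)=g(x)+O(d)$ near $x_*$. By continuity, $c(\vartheta-d,x)=0$ for some $x=x_*+O(d)$. Now \eqref{test} with $i=1$ and $s'=\pm s$ gives $\mp g(x)\ge dH_1(\pm s)+o(d)$. Hence $H_1(s)\le-H_1(-s)=H_2(s)$. Interchanging the players gives the reverse inequality. The case $t=0$ follows by continuity.
\end{proof}

Below, $c_i^+(z)$ denotes the maximum of $\sigma_i(y(T))$ over $y\in\Sol(z)$. It is continuous and does not increase along any motion.

\begin{proof}[Proof of Theorem \ref{dom}]
Let $w_N(z,a)$ be the value of the zero-sum game in which player II maximizes
$$\sigma_2(x(T))+N\int_t^T|\omega_1(\xi,x(\xi))-a|\,d\xi.$$
It is continuous in $z$, nondecreasing in $N$, and Lipschitz in $a$ with constant $NT$. It is a viscosity solution of
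\begin{equation}\label{pen}
\partial_tw+H_2(z,\nabla w)+N|\omega_1-a|=0.
\end{equation}
Put $W_N(z)=w_N(z,\omega_1(z))$ and $c_2=\sup_NW_N$. By Lemmas \ref{aim} and \ref{level}, player I can keep $\omega_1$ arbitrarily close to its initial value. Therefore $\omega_2\le c_2\le c_2^+$. The function $c_2$ is finite and lower semicontinuous, so its continuity points form a dense $G_\delta$ set $D$.

Each set $\{\omega_1=a,\ c_2\le b\}$ is $H_2$-stable. Indeed, by \eqref{pen} the function $w_N(\cdot,a)$ is an upper solution for $H_2$, so $\bigcap_N\{w_N(\cdot,a)\le b\}$ is stable. If $t<T$ and $\omega_1(z)\ne a$, then $w_N(z,a)\to\infty$. Thus a motion in this intersection that starts before $T$ keeps $\omega_1=a$, and hence $c_2\le b$.

Fix $N$ and put $\theta=N^{-2}$. Let $K$ be the compact set of positions reachable from $[0,T]\times\{|x|\le N\}$. No motion leaves $K$. Choose $h=T/r$ so that $W_N$ changes by at most $\theta$ in time $h$ along motions in $K$. Define $\eta$ and the barriers by \eqref{levels} with $\varphi=\omega_1$. In what follows, motions start at $z_*\in K$, and the radii $\rho$ and the fineness are sufficiently small.

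\emph{The feedback of player I.} Let $b$ run over $B$ consecutive multiples of $\theta$ whose span contains $c_2(K)$. Put $\xi=\eta/(2B+2)$. Let $S_0$ and $S_1$ be the unions of the intervals $[j\xi,(j+1)\xi]$ with even and odd $j$, respectively. The sets
$$\{\omega_1\in S_\iota,\ c_2\le b\},\qquad\iota=0,1,$$
are closed and $H_2$-stable. Order them by $b$ and then by $\iota$, and let $u^N$ obey the aiming rule for this family.

By Lemma \ref{aim} the index does not increase from one sampling instant to the next, so it changes at most $2B$ times. At each sampling instant $\omega_1$ is within $\xi/4$ of an interval of the indicated parity, and it changes by less than $\xi/4$ per step. Successive intervals are therefore equal or adjacent, and equal when the index is unchanged. Hence, against any control of player II,
\begin{equation}\label{hold}
|\omega_1(z_t)-\omega_1(z_*)|\le\eta\ \mbox{ for all }t,\qquad\sigma_2(x(T))\le c_2(z_*)+2\theta.
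\end{equation}
The second inequality is obtained in the same way as (B2).

\emph{The feedback of player II.} By \eqref{pen} and the Isaacs condition, the function
$$\varphi_l(t,x)=-w_N((t,x),l\theta)-2N\theta t$$
satisfies \eqref{upper} for $H_1$ in the open set $\{|\omega_1-l\theta|<2\theta\}$. Let $v_l$ obey the aiming rule for the sets $\{\varphi_l\le j\theta\}$, where the levels $j\theta$ are consecutive and span $\varphi_l(K)$. The proof of Lemma \ref{aim} uses stability only near the current position and for one step. So by the local part of Proposition \ref{stab}, $\varphi_l$ rises by at most $2\theta$ on any interval during which $v_l$ is used and $|\omega_1-l\theta|\le\theta$.

For $z=(t,x)\in K$, let $l(z)$ be the least $l$ with $\omega_1(z)\le a_l(t)$. Then $|\omega_1(z)-l(z)\theta|\le\theta$. Let $v^N$ follow the aiming rule for the barriers at the positions that are active for them. At the other positions of $K$ put $v^N(z)=v_{l(z)}(z)$. By (B2), against any control of player I,
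\begin{equation}\label{guard}
\sigma_1(x(T))\le\omega_1(z_*)+2\theta.
\end{equation}

\emph{Joint play.} At most one barrier $a_l$ has a range $[l\theta,l\theta+\theta/10]$ that meets the window $[\omega_1(z_*)-2\eta,\omega_1(z_*)+2\eta]$. This barrier is nondecreasing, and it stays in the window for time at most $h$. By \eqref{hold} and (B1), deleting one time interval of length at most $h$ leaves at most two intervals on which $l(z_t)$ is constant and no position is active for the barriers. On each of them $W_N$ falls by at most $2\theta+4NT\theta$. Since $W_N(T,\cdot)=\sigma_2$,
\begin{equation}\label{joint}
\sigma_2(x(T))\ge W_N(z_*)-(5+8NT)N^{-2}.
\end{equation}

Form strategies from the pairs $(u^N,v^N)$ as in \eqref{strat}, and let $z\in D$. The functions $W_N$ are continuous and increase to $c_2$. So by \eqref{hold} and \eqref{joint}, every consistent motion from $z$ gives $\sigma_1=\omega_1(z)$ and $\sigma_2\ge c_2(z)$. By \eqref{guard}, a deviation gives player I at most $\omega_1(z)$. By \eqref{hold} and the continuity of $c_2$ at $z$, a deviation gives player II at most $c_2(z)$.
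\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Write $w_0$ as a convex combination $\sum_j\lambda_jf(T,x_0,u_j,v_j)$, and put $w(z)=\sum_j\lambda_jf(z,u_j,v_j)$. Let $c(z)=\sigma(y(T))$, where $y$ solves $\dot y=w(t,y)$ from $z$. This function is continuous and has the stated expansion.

Let $\psi$ be a test function for $c_i$ at a point $z$. Since $c_i$ is constant along the flow of $w$, we have $\partial_t\psi+\langle\nabla\psi,w\rangle=0$ at $z$. The local Lipschitz constant of $c_i(t,\cdot)-\langle\nabla\sigma_i(x_0),\cdot\rangle$ tends to zero as $z\to(T,x_0)$. Hence $\nabla\psi(z)$ is close to $\nabla\sigma_i(x_0)$. The strict inequalities in the hypothesis give \eqref{upper} in a neighborhood $\Omega$ of $(T,x_0)$.

Let $M$ exceed all speeds near $(T,x_0)$, and put $B_r=\{|x-x_0|+M(T-t)\le r\}$. For small $r$, the set $B_r$ lies in $\Omega$ and no motion leaves it. Take $G=\bigcup_{r'<r}B_{r'}$. Conditions (C1) and (C3) hold, with the sets $B_{r'}$ in (C3).

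Define $\hat c_i=c_i$ on $B_r$ and $\hat c_i=c_i^+$ elsewhere. Since $c_i\le c_i^+$,
$$\{\hat c_i\le a\}=\big(B_r\cap\{c_i\le a\}\big)\cup\{c_i^+\le a\}.$$
Both sets on the right are closed and $H_i$-stable. So (C2) holds by Proposition \ref{stab}, and Theorem \ref{char} applies.
\end{proof}

\end{document}
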